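\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathcal E}
\newcommand{\W}{\mathcal W}
\newcommand{\G}{\mathbf G}
\newcommand{\one}{\mathbf 1}
\newcommand{\mbi}{\mathbf i}
\newcommand{\md}{\,\mathrm d}
\newcommand{\fm}{\mathfrak m}

\title{Sharp amplification laws for coarse-to-fine waves\\ in wide linear predictive coding networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the linear predictive coding hierarchy of Faye, Fouilh\'e and VanRullen, convolutional connections can be tuned so that every Fourier mode of a layer is marginally stable and coarse modes travel faster than fine ones. We ask whether the activity of individual neurons then stays bounded, uniformly in the width of the layers. It does not. For an input that is constant in time, we find the order of the worst-case $\ell^p$ gain after $n$ steps, for every $p$. We do so under stability, monotonicity and convexity assumptions which hold for their ring model and its planar version. On a ring, the gain is bounded for $1<p<\infty$ and of order $\log n$ for $p=1,\infty$. On a sheet, with $\vartheta=|1/2-1/p|$, it is of order $(\log n)^\vartheta$, $\log n$ or $n^{\vartheta-1/4}$ according to whether $\vartheta$ is below, at or above $1/4$. The main step is a sharp form of Fefferman's theorem in the plane: for $4/3<p<4$, the disc multiplier smoothed at scale $\delta$ has $L^p$ norm of order $(\log 1/\delta)^\vartheta$. We deduce this from an optimal restricted type estimate at $p=4$.
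\end{abstract}

\section{Introduction}

Predictive coding describes perception as an exchange between successive cortical areas, with predictions sent downward and errors sent upward \cite{RB}. The same dynamics have been added to deep convolutional networks \cite{Predify}. Faye, Fouilh\'e and VanRullen \cite{FFV} analyzed a linear version by diagonalizing the connections. Each eigenvector, or \emph{neural assembly}, obeys a scalar recurrence with its own stability properties and its own wave speed. In their ring model of orientations, all assemblies are marginally stable, the coarse ones travel fastest, and the fine ones are blocked. A deep layer therefore receives an outline of the stimulus before its details.

Stability of the assemblies controls the total energy of a layer. However, it is single neurons that saturate, and each of them superposes as many assemblies as there are neurons in the layer. How much can such a network amplify its input when the layers are wide?

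We have not found this question in the literature. The nonlinear sequel \cite{ADFV} concerns the propagation of fronts, and recent studies of wide predictive coding networks concern conditioning and learning \cite{muPC,IAB}. The maximum norm stability theorems for difference schemes \cite{Thomee,CF,RSC} do not apply. They treat amplification factors of modulus one at finitely many frequencies, whereas here this happens on a whole circle or torus.

We answer the question for rings and for planar sheets of neurons, for constant inputs and under three hypotheses satisfied by the example of \cite{FFV}. At time $n$, layer $j$ has received the assemblies of speed greater than $j/n$. It thus acts as an ideal low-pass filter, blurred at the scale $\delta=n^{-1/2}$. On a ring, this produces the logarithmic growth of Lebesgue constants. On a sheet, the cut-off is a curve, and Fefferman \cite{Feff} proved that the ideal circular filter is unbounded on $L^p$ for every $p\neq2$.

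We need the rate at which this unboundedness appears as $\delta\to0$. For $p>4$ it is classical \cite{CS,Hor,Sjolin}. For $p=4$, the sharp bound for the disc is due to Carbery and Seeger \cite{CarS}; see also \cite{Seeger}. For $2<p<4$, Fefferman's argument and Keich's Besicovitch sets \cite{Keich} give the lower bound $(\log 1/\delta)^{1/2-1/p}$. C\'ordoba \cite{Cordoba} proved the matching upper bound for a single thin annulus, but a smoothed disc is a sum of about $\log 1/\delta$ annuli. Interpolation from $L^4$ then gives an exponent four times larger. The same gap appears for the polygon multiplier in \cite{ADHPR}, and we know of no better published bound. We close the gap for smooth curved cut-offs, with no loss beyond a constant factor.

\section{Model description}

Each layer has $d^m$ neurons indexed by $(\Z/d\Z)^m$, with $m=1$ (a ring) or $m=2$ (a sheet). Given $\alpha,\beta,\lambda>0$, the model of \cite{FFV} is
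\begin{equation}\label{model}
\E_j^{n+1}=\beta\W^f\E_{j-1}^{n+1}+\alpha(\W^b)^{\mathbf t}\E_{j-1}^n+\big[(1-\beta-\lambda)\mathbf I-\alpha(\W^b)^{\mathbf t}\W^b\big]\E_j^n+\lambda\W^b\E_{j+1}^n
\end{equation}
for $j\ge1$ and $n\ge0$. We impose a constant input $\E_0^n=S$ and start from $\E_j^0=(\beta\W^f)^jS$. This is the state reached in one step by a network at rest when the input is switched on.

The matrix $\W^b$ is the convolution with a real, even, finitely supported kernel independent of $d$. Let $\Gamma(k)$, $k\in(\R/2\pi\Z)^m$, be its symbol, with range $I=[\gamma_-,\gamma_+]$. As in the ring model of \cite{FFV}, we set
\[
\W^f=\chi(\W^b),\qquad \beta\chi(\gamma)=\alpha\gamma^2-(\alpha+\lambda)\gamma+\lambda+\beta.
\]
With this tuning, a pattern repeated in all layers is stationary. Define
\[
a=\alpha\gamma,\qquad b=\beta\chi(\gamma),\qquad l=\lambda\gamma,\qquad c=\frac{a+b-l}{1-b},\qquad q=\frac{a+b}{l},
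\]
all viewed as functions of $\gamma$. Then $\E_j^n=u_j^n(\W^b)S$, where the polynomials $u_j^n(\gamma)$ solve
\begin{equation}\label{scalar}
u_j^{n+1}-bu_{j-1}^{n+1}=au_{j-1}^n+(1-a-b-l)u_j^n+lu_{j+1}^n,\qquad u_0^n=1,\quad u_j^0=b^j.
\end{equation}
The wave speed of the assembly with eigenvalue $\gamma$ is $c(\gamma)$. We assume the following.
\begin{itemize}
\item[(H1)] \emph{Marginal stability.} On $I$, we have $\gamma>0$, $a+l<1$, $a+b>0$ and $b<1$.
\item[(H2)] \emph{Ordered speeds.} We have $c'<0$ on $I$, and $c(\gamma_*)=0$ for some $\gamma_*\in(\gamma_-,\gamma_+)$.
\item[(H3)] \emph{Convex pass band.} The Hessian of $\Gamma$ is positive definite on $\{\Gamma\le\gamma_*\}$.
\end{itemize}

\paragraph{Example.} Take $(\alpha,\beta,\lambda)=(0.1,0.1,0.5)$ and $\Gamma(k)=1-\frac1{2m}\sum_i\cos k_i$. For $m=1$, these are the connections and hyper-parameters of the ring model of \cite{FFV}. On $I=[\frac12,\frac32]$ we have $a+l\le0.9$, $b\le0.325$, $a+b=0.1(2-\gamma)(3-\gamma)$ and $c+1=(10-4\gamma)/(4+6\gamma-\gamma^2)$. Hence (H1) and (H2) hold, with $\gamma_*=5-\sqrt{19}<3/4$. Since $\Gamma(k)<3/4$ forces every $\cos k_i$ to be positive, (H3) holds too.

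\medskip
Our object is the gain
\[
\G_p(j,n):=\sup_{d\ge1}\ \sup_{S\ne0}\ \frac{\|\E_j^n\|_{\ell^p}}{\|S\|_{\ell^p}}.
\]
We write $\lesssim$ for an inequality up to a constant factor, and $\asymp$ when it holds in both directions. For $\vartheta=|\frac12-\frac1p|$ and $0<\delta\le\frac12$, set
\[
\Lambda_p(\delta)=\begin{cases}1,&\vartheta<\frac12,\\ \log\frac1\delta,&\vartheta=\frac12,\end{cases}\quad\text{if }m=1,
\qquad
\Lambda_p(\delta)=\begin{cases}(\log\frac1\delta)^\vartheta,&\vartheta<\frac14,\\ \log\frac1\delta,&\vartheta=\frac14,\\ \delta^{\frac12-2\vartheta},&\vartheta>\frac14,\end{cases}\quad\text{if }m=2.
\]

\begin{thm}\label{main}
Assume (H1)--(H3), and fix $1\le p\le\infty$ and $0<v<c(\gamma_-)$. For all large $n$,
\[
\sup_{j\ge1}\G_p(j,n)\asymp\G_p(\lfloor vn\rfloor,n)\asymp\Lambda_p(n^{-1/2}).
\]
\end{thm}

\section{The single assembly case}

In this section $\delta=n^{-1/2}$ and $n$ is large. We fix a compact interval $I'$, containing $I$ in its interior, on which (H1) and $c'<0$ still hold.

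\subsection{Study of the amplification factor function}

The sequence $\kappa^j\rho^n$ satisfies the recurrence in \eqref{scalar} when
\[
\rho=\rho_\gamma(\kappa):=1+\frac{l(\kappa-1)(\kappa-q)}{\kappa-b}.
\]
We have $\rho_\gamma(1)=1$ and $\rho_\gamma'(1)=-c(\gamma)$. As computed in \cite{FFV},
\[
|1-be^{-\mbi\theta}|^2\big(1-|\rho_\gamma(e^{\mbi\theta})|^2\big)=2(1-\cos\theta)\big[(a+b+l)(1-a-l)+2al(1+\cos\theta)\big].
\]
Thus (H1) gives $|b|<1$ and $|\rho_\gamma(e^{\mbi\theta})|\le e^{-2\sigma_0\theta^2}$ for $|\theta|\le\pi$ and $\gamma\in I'$, with $\sigma_0>0$. For complex $z$ with $|z-\gamma|\le\delta$ and real $\eta=O(\delta)$, it follows that
\begin{equation}\label{rho}
|\rho_z(e^{\eta+\mbi\theta})|^n\lesssim\exp\big(-nc(\gamma)\eta-n\sigma_0\theta^2\big).
\end{equation}
Indeed, for small $\theta$, Taylor's formula and $\rho_z(1)\equiv1$ give
\[
\log\rho_z(e^{\eta+\mbi\theta})-\log\rho_\gamma(e^{\mbi\theta})=-c(\gamma)\eta+O(\delta|\theta|+\delta^2),
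\]
and the error is at most $\sigma_0\theta^2+O(\delta^2)$. For the other $\theta$, \eqref{rho} holds by continuity.

\subsection{The front as a function of the connection strength}

We first derive an exact formula. If $e^\eta>|b|$ and $e^\eta\notin\{1,|q|\}$, then
\begin{equation}\label{exact}
u_j^n=\frac1{2\pi\mbi}\oint_{|\kappa|=e^\eta}\kappa^j\rho^n\Big(\frac1{\kappa-b}-\frac1{\kappa-1}-\frac1{\kappa-q}\Big)\md\kappa+\one_{\eta>0}+q^j\one_{|q|<e^\eta},
\end{equation}
also for complex $\gamma$ near $I'$. By continuity it suffices to treat distinct $b,1,q$. The right-hand side is then the residue of the integrand at $b$. This residue satisfies the recurrence and equals $b^j$ for $n=0$. It equals $1$ for $j=0$, because the bracket is $-\rho'/(\rho-1)$ and $(\rho^n-1)\rho'/(\rho-1)$ has a rational primitive. This proves \eqref{exact}. We now shift the contour, in the manner of \cite{CF}.

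\begin{prop}\label{front}
Let $u=u_j^n$. Uniformly in $j\ge1$ and large $n$,
\[
\|u\|_{L^\infty(I')}+\|u'\|_{L^1(I')}+\delta\|u''\|_{L^1(I')}\lesssim1,
\]
and $u$ is bounded in $C^2([\gamma_*+\varepsilon,\gamma_+])$ for each $\varepsilon>0$. If $t\in(\gamma_-,\gamma_*)$ is fixed and $j=\lfloor c(t)n\rfloor$, then $\|u-\one_{\gamma<t}\|_{L^1(I)}\lesssim\delta$.
\end{prop}

\begin{proof}
Fix $\gamma\in I'$. On the disc $|z-\gamma|\le\delta$ we have $|\log q(z)-\log q(\gamma)|\le K\delta$ for a constant $K$. Take $\eta>0$ if $c(\gamma)\ge j/n$, and $\eta<0$ otherwise. Choose $|\eta|\in\{\delta,(2K+3)\delta\}$ so that $|\eta-\log q(\gamma)|\ge(K+1)\delta$. On the disc, the indicators in \eqref{exact} are constant and the bracket is $O(1/\delta)$. By \eqref{rho}, the integral is $O(e^{-|c(\gamma)-j/n|/\delta})$ there. Cauchy's estimates give, for $i=0,1,2$,
\begin{equation}\label{pointwise}
\big|u^{(i)}(\gamma)-\one_{i=0}\one_{c\ge j/n}\big|\lesssim\delta^{-i}e^{-|c-j/n|/\delta}+j^iq^j\one_{q<e^{-\delta}}.
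\end{equation}
If the term $q^j$ is present while $\eta>0$, it is absorbed in the first term on the right. Indeed, $q-1=(1-b)c/l$ then gives $j/n\le c\lesssim\delta$, so $j\lesssim1/\delta$ and $q^j\lesssim1$.

By (H2), $|c'|\asymp1$, and $-\log q\asymp\gamma-\gamma_*$ for $\gamma>\gamma_*$. The right-hand side of \eqref{pointwise} is therefore bounded for $\gamma\ge\gamma_*+\varepsilon$, and its integral is $O(\delta^{1-i}+j^{i-1}e^{-j\delta/C})$. All the claims follow.
\end{proof}

\paragraph{Summary.} As a function of $\gamma$, the response has bounded variation and is smooth at scale $\delta$. In a layer crossed by the front, it is within $O(\delta)$ of a step in $L^1$.

\section{Beyond a single assembly: filters with a curved cut-off}

We write $\fm(D)$ for the Fourier multiplier with symbol $\fm$, and $\|\fm\|_{M_p}$ for its norm on $L^p(\R^m)$. By duality we may assume $p\ge2$.

\begin{thm}\label{disc}
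Let $\omega_0\in C_c^\infty(\R^2)$, and let $H$ be a smooth function on $\R$ with $H'$ compactly supported. Let $\Phi$ be smooth and real, and suppose that its gradient and the curvature of its level lines do not vanish on $\operatorname{supp}\omega_0$. For $0<\delta\le\frac12$, the operator $T$ with symbol $\omega_0H(\Phi/\delta)$ satisfies
\begin{align}
\|Tf\|_4&\lesssim(\log1/\delta)^{1/4}\|f\|_\infty^{1/2}\|f\|_2^{1/2},\label{restricted}\\
\|T\|_{L^p\to L^p}&\lesssim\Lambda_p(\delta),\qquad 1\le p\le\infty.\label{strong}
\end{align}
The constants depend only on $p$, the sizes of the supports, finitely many derivatives of the data, and lower bounds for the gradient and the curvature.
\end{thm}

The theorem covers the smoothed disc, since the part of its symbol near the origin is smooth. Proposition~\ref{lower} shows that \eqref{strong} is optimal, and hence, by interpolation, so is \eqref{restricted}.

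We use two elementary facts in dimension $m\le2$. First, a compactly supported $C^2$ symbol has an integrable kernel. Second, let $w_\ell(x)=\ell^{-m}(1+|x|^2/\ell^2)^{-m}$. Then
\begin{equation}\label{local}
|\partial^\nu\fm|\lesssim\ell^{|\nu|}\ \text{ for }|\nu|\le m\quad\Longrightarrow\quad w_\ell*|\fm(D)f|^2\lesssim w_\ell*|f|^2.
\end{equation}
After scaling, this says that $\fm$ multiplies the Sobolev space of order $-m$. A \emph{Mikhlin symbol} is one with $|\partial^\nu A(\zeta)|\le C_\nu|\zeta|^{-|\nu|}$. It is bounded on $L^r$ for $1<r<\infty$, and the gradient of its kernel is $O(|x|^{-m-1})$. The average over a square $Q$ is written $\langle\cdot\rangle_Q$.

\subsection{Reduction to a graph}\label{reduction}

We may assume that $\delta$ is small. After a partition of unity and a rotation, each patch either stays away from $\{\Phi=0\}$, in which case the symbol is uniformly smooth, or has $\Phi=es$. Here $e$ is smooth and nonvanishing, and
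\[
s(\xi)=\xi_2-\psi(\xi_1),\qquad K^{-1}\le\psi''\le K\ \text{ on }\R.
\]
Fourier inversion gives $\omega_0(\xi)H(te(\xi))=\int e^{\mbi y\cdot\xi}H_y(t)\md y$. The functions $H_y$ are constant on each side of a fixed interval, and they decay rapidly in $y$ with all their derivatives. The factors $e^{\mbi y\cdot\xi}$ act as translations. An affine change of $t$ only multiplies $\delta$ by a constant and adds a constant to $\psi$. Inserting a larger cut-off and taking linear combinations, we may therefore assume
\[
F:=Tf=h(s(D)/\delta)\,g,\qquad g:=\omega_0(D)f,
\]
where $h$ is smooth, $h=0$ on $(-\infty,1]$ and $h=1$ on $[2,\infty)$.

For $4<p\le\infty$, we use the dyadic estimate behind the Carleson--Sj\"olin theorem \cite{CS,Hor,Sjolin}. It states that, for $h_1\in C_c^\infty(\R)$ and $\delta\lesssim1$,
\[
\|\omega_0h_1(s/\delta)\|_{M_p}\lesssim\delta^{2/p-1/2},
\]
with the uniformity described in Theorem~\ref{disc}. Take $h_1=h-h(\cdot/2)$ and sum over the scales $2^i\delta$, $i\geq0$. This gives \eqref{strong} for $p>4$.

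It remains to treat $2\le p\le4$. We put $N=\log1/\delta$ and take $f$ bounded with compact support.

\subsection{Inputs that avoid their own output}

Let $M_1$ be the Hardy--Littlewood maximal operator in the variable $x_1$, and let $\mu$ be a large constant. We call $f$ \emph{separated} if
\[
|f|\le\one_G\ \text{ a.e.},\qquad G:=\{M_1(|Tf|^2)\le2\mu\}.
\]
Discarding an exceptional set and iterating is a standard device. Here the set must be defined by the part of the input that is kept, so we use a fixed point.

\begin{lem}\label{fixed}
If $|f|\le1$, then $f=f'+f''$, where $f'$ is separated, $|f'|,|f''|\le|f|$ and $\|f''\|_2^2\le\frac12\|f\|_2^2$.
\end{lem}

\begin{proof}
Let $E=\operatorname{supp}f$. Let $\Theta:[0,\infty)\to[0,1]$ be Lipschitz, equal to $1$ on $[0,\mu]$ and to $0$ on $[2\mu,\infty)$. Consider the map
\[
\tau\longmapsto\Theta\big(M_1(|T(\tau f)|^2)\big)\big|_E
\]
of the closed convex set $\{\tau\in L^2(E):0\le\tau\le1\}$ into itself. The operator $T$ is Hilbert--Schmidt from $L^2(E)$ to $L^2(\R^2)$ and its symbol has compact support, so it is compact into $L^\infty$. Since $M_1$ is Lipschitz for the supremum norm, the map is continuous with relatively compact range. Schauder's theorem gives a fixed point $\tau$, and $f'=\tau f$ is separated. The remainder vanishes outside $\{M_1(|Tf'|^2)>\mu\}$. By the weak type $(1,1)$ inequality, this set has measure at most $C\|f\|_2^2/\mu$. We take $\mu=2C$.
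\end{proof}

\subsection{Decomposition according to the angle}

We use a Whitney decomposition and parabolic rescaling, as in \cite{TVV}. Convexity gives
\begin{equation}\label{mid}
\frac{|\xi_1-\xi_1'|^2}{8K}\le s\Big(\frac{\xi+\xi'}2\Big)-\frac{s(\xi)+s(\xi')}2\le\frac{K|\xi_1-\xi_1'|^2}8.
\end{equation}
The spectrum of $F^2$ is thus covered by the disjoint cells
\[
R=\{\zeta:\ \phi^2\le s(\zeta/2)<4\phi^2,\ \ t\le\zeta_1/2<t+\phi\},\qquad\phi\in2^{\Z},\quad t\in\phi\Z,
\]
with $\sqrt\delta/2\le\phi\lesssim1$ and $|t|\lesssim1$. There are $O(N)$ values of $\phi$. To each cell we attach the affine map
\[
L_R(\xi)=\big(t+\phi\xi_1,\ \psi(t)+\psi'(t)\phi\xi_1+\phi^2\xi_2\big).
\]
Then $s\circ L_R=\phi^2s_R$, where $s_R(\xi)=\xi_2-\psi_R(\xi_1)$, $\psi_R(0)=\psi_R'(0)=0$ and $K^{-1}\le\psi_R''\le K$.

Suppose that $s_R(\xi),s_R(\xi')\ge0$ and $L_R\xi+L_R\xi'\in R$. By \eqref{mid}, $\xi$ and $\xi'$ lie in a fixed ball. Moreover, either $\max(s_R(\xi),s_R(\xi'))\ge\frac12$ or $|\xi_1-\xi_1'|\ge2K^{-1/2}$. Fix a sufficiently fine finite smooth partition of unity $\{\omega\}$ on that ball, and write $v_{R,\omega}=(\omega\circ L_R^{-1})(D)v$. Plancherel's theorem gives
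\begin{equation}\label{whitney}
\|F\|_4^4\lesssim\sum_R\sum_{(\omega,\omega')}\|F_{R,\omega}F_{R,\omega'}\|_2^2,
\end{equation}
where only pairs of the following two types occur:
\begin{itemize}
\item[(a)] $s_R\ge\frac14$ on a neighborhood, of fixed size, of one of the two supports;
\item[(b)] the supports project on the $\xi_1$ axis into intervals $J_1,J_2$ at distance at least $K^{-1/2}$.
\end{itemize}
For fixed $\phi$, the symbols $\omega\circ L_R^{-1}$ have bounded overlap and uniformly integrable kernels. Interpolating between $L^2$ and $L^\infty$ and summing over $\phi$, we get
\begin{equation}\label{sum}
\sum_{R,\omega}\|v_{R,\omega}\|_r^r\lesssim N\|v\|_r^r,\qquad r=2,4.
\end{equation}

\subsection{Interaction of two beams}

\begin{prop}\label{pair}
Fix a pair in \eqref{whitney}, and denote by $g_1,g_2$ and $F_1,F_2$ the corresponding pieces of $g$ and $F$. Put $\sigma=|g_1|+|g_2|$ and $Z=|F_1|^2+|F_2|^2$. Then
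\begin{equation}\label{pair4}
\|F_1F_2\|_2^2\lesssim\|\sigma\|_4\|Z\|_2^{3/2}+\|\sigma\|_4^2\|Z\|_2.
\end{equation}
If $f$ is separated, then
\begin{equation}\label{pair2}
\|F_1F_2\|_2^2\lesssim\|\sigma\|_2^2.
\end{equation}
\end{prop}

\begin{proof}
We change frequency variables by $L_R$. In physical space this is a modulation combined with the map $x\mapsto(\phi(x_1+\psi'(t)x_2),\phi^2x_2)$. Both inequalities are invariant. This map sends horizontal lines to horizontal lines, so it also preserves $M_1$ and the definition of $G$. This is why one set $G$ serves for all cells.

We rename $s_R$, $\psi_R$ and $\delta/\phi^2$ as $s$, $\psi$ and $\delta$. Now $\delta\le4$, and $\omega_0\circ L_R$ has bounded derivatives. Note that $\|Z\|_1\lesssim\|\sigma\|_2^2$. If $f$ is separated, we also have $\|g\|_\infty+\|\sigma\|_\infty\lesssim1$.

In case (a), $h(s/\delta)$ is uniformly smooth near one support, say the first. Then $\|F_1\|_r\lesssim\|g_1\|_r$ for $r=4,\infty$, and H\"older's inequality gives both claims. We turn to case (b).

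\medskip\noindent\emph{Step 1: replacing one output by an input.} This step adapts Cotlar's identity for the Hilbert transform \cite{Cotlar}. The spectrum of $F_i$ lies in $\{s\ge\delta\}$, and that of $g_i-F_i$ lies in $\{s\le2\delta\}$. By the mean value theorem, the spectrum of $F_i\overline{(g_i-F_i)}$ misses the set
\[
\mathcal C_i=\{\zeta:\ \zeta_2-r\zeta_1<-\delta\ \text{ for all }r\in\psi'(J_i)\}.
\]
So the Fourier transform of $|F_i|^2$ agrees with that of $F_i\overline{g_i}$ on $\mathcal C_i$, and with that of $\overline{F_i}g_i$ on $-\mathcal C_i$.

The intervals $\psi'(J_1)$ and $\psi'(J_2)$ are bounded and uniformly separated. Hence, for every $\zeta$, there is an $i$ such that $|\zeta_2-r\zeta_1|\gtrsim|\zeta|$ for all $r\in\psi'(J_i)$. A conical partition of unity gives $1=A_0+\sum_{\nu=1}^{C}A_\nu$, where $A_0$ is a bump of width comparable to $\delta$. Each other $A_\nu$ is a Mikhlin symbol, with uniform constants, supported in one of the four sets $\pm\mathcal C_i$.

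Insert this partition in Parseval's formula for $\int|F_1|^2|F_2|^2$. In each term with $\nu\ge1$, make the replacement above and move the multiplier to the other factor. For $\nu=0$, \eqref{local} gives
\[
\big|A_0(D)|F_1|^2\big|\lesssim w_{1/\delta}*|F_1|^2\lesssim w_{1/\delta}*\sigma^2.
\]
We obtain
\begin{equation}\label{cotlar}
\|F_1F_2\|_2^2\lesssim\int(w_{1/\delta}*\sigma^2)Z+\sum\int\sigma Z^{1/2}|A(D)Y|,
\end{equation}
with a bounded number of Mikhlin symbols $A$ and with $Y\in\{|F_1|^2,|F_2|^2\}$. H\"older's inequality now proves \eqref{pair4}. From here on, $f$ is separated.

\medskip\noindent\emph{Step 2: the input is sparse where a beam is intense.} We claim that
\begin{equation}\label{A2}
\langle\sigma\rangle_Q\langle Z\rangle_Q\lesssim1\qquad\text{for every axis-parallel square }Q.
\end{equation}
Let $\omega_1\in C_c^\infty(\R)$ equal $1$ on $J_1\cup J_2$, and put $U=\omega_1(D_1)F$. Consider first a square of side $2\ell\ge2$, which we translate to $Q=[-\ell,\ell]^2$. We view $y=x_2$ as a time, and work in $\mathcal H=L^2(\R,w_\ell)$ with the one-dimensional weight. Set
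\[
P(y)=e^{-\mbi y\psi(D_1)}\omega_1(D_1),\qquad V(y)=P(y)F(\cdot,y),\qquad\tilde g(y)=P(y)g(\cdot,y).
\]
Then $V=h(D_y/\delta)\tilde g$. With $\ell'=\ell+|y|$, the operator $P(y)$ is uniformly bounded on $L^2(w_{\ell'})$ by \eqref{local}, and $w_\ell\le(\ell'/\ell)w_{\ell'}$. Since $g$ is bounded,
\[
\|\tilde g(y)\|_{\mathcal H}\lesssim(1+|y|/\ell)^{1/2}.
\]

Split $\tilde g$ at $|y|=2\ell$. By Plancherel's theorem, the inner part contributes $O(\ell^{1/2})$ to the norm of $V$ in $L^2(\R;\mathcal H)$. Since $h(\cdot/\delta)$ is a Mikhlin symbol, the contribution of the outer part varies on $[-\ell,\ell]$ by at most
\[
C\int_{|y|>2\ell}\ell y^{-2}(|y|/\ell)^{1/2}\md y\lesssim1.
\]
Hence there is $V_0\in\mathcal H$ such that
\begin{equation}\label{bmo}
\frac1\ell\int_{-\ell}^\ell\|V(y)-V_0\|_{\mathcal H}^2\md y\lesssim1.
\end{equation}

For $|y|\le\ell$, \eqref{local} also gives $\|U(\cdot,y)\|_{\mathcal H}\lesssim\|V(y)\|_{\mathcal H}\lesssim\|F(\cdot,y)\|_{\mathcal H}$. The first inequality and \eqref{bmo} yield $\langle|U|^2\rangle_Q\lesssim1+\|V_0\|_{\mathcal H}^2$. If the slice of $Q$ at height $y$ meets $G$, the second inequality and the definition of $G$ yield $\|V(y)\|_{\mathcal H}\lesssim1$. Restricting \eqref{bmo} to these heights, we get $\langle\one_G\rangle_Q\|V_0\|_{\mathcal H}^2\lesssim1$. Therefore
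\begin{equation}\label{A2G}
\langle\one_G\rangle_Q\langle|U|^2\rangle_Q\lesssim1.
\end{equation}

To finish, note that $\sigma\lesssim\mathcal K*\one_G$ and $Z\lesssim\mathcal K*|U|^2$ with $\mathcal K(x)=(1+|x|)^{-12}$. Given any square $Q$, let $Q'\supset Q$ be the smallest concentric square of side at least $2$. For $v\ge0$ we have $\langle\mathcal K*v\rangle_Q\lesssim\sum_{i\ge0}2^{-10i}\langle v\rangle_{2^iQ'}$. By \eqref{A2G}, $\langle\one_G\rangle_{2^iQ'}\langle|U|^2\rangle_{2^{i'}Q'}\lesssim4^{|i-i'|}$. Summing over $i$ and $i'$ proves \eqref{A2}.

\medskip\noindent\emph{Step 3: an improved tail bound.} Write $\sigma(E)=\int_E\sigma$. We claim that, for $r\ge1$,
\begin{equation}\label{tail}
\sigma(\{Z>r\})+\sigma(\{|A(D)Y|>r\})\lesssim r^{-8/5}\|Z\|_1.
\end{equation}
Let $Q_i$, with centers $z_i$ and sides $\ell_i$, be the Calder\'on--Zygmund squares of $Z$ at height $\tau=r^{4/5}$. Thus $\tau<\langle Z\rangle_{Q_i}\le4\tau$, $\sum|Q_i|\le\|Z\|_1/\tau$, and $Z\le\tau$ a.e. outside these squares. By \eqref{A2}, $\sigma(3Q_i)\lesssim|Q_i|/\tau$. So $\Omega=\bigcup3Q_i$ has $\sigma(\Omega)\lesssim\tau^{-2}\|Z\|_1$, which settles the first term of \eqref{tail}.

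Let $Y_0$ be obtained by averaging $Y$ on each $Q_i$. Then $\|A(D)Y_0\|_4^4\lesssim\|Y_0\|_4^4\lesssim\tau^3\|Z\|_1$. Outside $\Omega$, cancellation gives
\[
|A(D)(Y-Y_0)(x)|\lesssim\tau\sum_i(1+|x-z_i|/\ell_i)^{-3}.
\]
The pairing of this sum with any $v\ge0$ is $O(\int_{\bigcup Q_i}Mv)$, where $M$ is the planar maximal operator. Its $L^4$ norm is therefore $O((\sum|Q_i|)^{1/4})$. Thus $\int_{\Omega^c}|A(D)Y|^4\lesssim\tau^3\|Z\|_1$. Since $\sigma\lesssim1$ and $\tau^3r^{-4}=\tau^{-2}=r^{-8/5}$, Chebyshev's inequality proves \eqref{tail}.

Finally, we have pointwise
\[
Z^{1/2}|A(D)Y|\le Z^{1/2}+Z^{3/2}\one_{Z>1}+|A(D)Y|^{3/2}\one_{|A(D)Y|>1}.
\]
As $8/5>3/2$, \eqref{tail} bounds the right-hand side of \eqref{cotlar} by $C(\|Z\|_1+\|\sigma\|_2\|Z\|_1^{1/2})\lesssim\|\sigma\|_2^2$. This is \eqref{pair2}.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{disc}]
For separated $f$, \eqref{whitney}, \eqref{pair2} and \eqref{sum} give $\|Tf\|_4^4\lesssim N\|f\|_2^2$. By iterating Lemma~\ref{fixed}, any $f$ with $|f|\le1$ is the sum in $L^2$ of separated functions $f_i$, $i\geq0$, with $\|f_i\|_2^2\le2^{-i}\|f\|_2^2$. The triangle inequality proves \eqref{restricted}.

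In particular, $T$ is of restricted type $(4,4)$ with constant $O(N^{1/4})$. Marcinkiewicz interpolation with $L^2$ gives \eqref{strong} for $2\le p<4$. For $p=4$, \eqref{whitney}, \eqref{pair4}, \eqref{sum} and H\"older's inequality give
\[
\|F\|_4^4\lesssim N\big(\|f\|_4\|F\|_4^3+\|f\|_4^2\|F\|_4^2\big),
\]
so that $\|F\|_4\lesssim N\|f\|_4$.
\end{proof}

The bound \eqref{strong} also holds for $m=1$ when $\Phi'\neq0$. The reduction of Section~\ref{reduction} then leads to a translate of $\omega_0(\xi)h(\xi/\delta)$. This is a Mikhlin symbol, and also a sum of $O(N)$ dilated bumps.

\subsection{The most amplified inputs}

The examples below are the classical focusing and Besicovitch ones. We need them for symbols that are only close to a step in $L^1$. For $m=1$ let $s(\xi)=\xi$. For $m=2$ let $s(\xi)=\xi_2-\psi(\xi_1)$, with $\psi$ smooth and $\psi(0)=\psi'(0)=0<\psi''(0)$.

\begin{prop}\label{lower}
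Suppose that $\|\fm\|_\infty\lesssim1$, and that $\fm-\one_{s>0}$ has $L^1$ norm $O(\delta)$ on a fixed neighborhood of $0$. Then $\|\fm\|_{M_p}\gtrsim\Lambda_p(\delta)$ for small $\delta$.
\end{prop}

\begin{proof}
We always have $\|\fm\|_{M_p}\ge\|\fm\|_\infty\gtrsim1$. In this proof $N$ is an integer with $L:=4^N\asymp\delta^{-1/2}$. Fix a smooth odd function $a_0\not\equiv0$, supported in $\frac12\le|s|\le1$ and nonnegative for $s>0$. Fix $0\le b_0\in C_c^\infty(\R)$ equal to $1$ on $[-1,1]$. For a large fixed $i_0$, define
\[
\widehat{A_N}(s)=\sum_{i=i_0}^N2^ia_0(2^is),\qquad\widehat{B_N}(s)=\sum_{i=0}^Nb_0(2^is).
\]
Since $\int a_0=0$, we have $|A_N(y)|\lesssim(1+2^{-N}|y|)^{-1}$. Also $|B_N(y)|\lesssim(1+|y|)^{-1}(1+2^{-N}|y|)^{-1}$. For $m=1$, we conclude from $|\fm(D)A_N(0)|\gtrsim N-O(2^N\delta)$.

Let $m=2$. For $\varphi$ supported near $0$, put $W(x)=\int e^{\mbi(x_1\xi+x_2\psi(\xi))}\varphi(\xi)\md\xi$. The Fourier transform of $A(x_2)W$ is $2\pi\varphi(\xi_1)\widehat A(s(\xi))$. Pairing $\fm(D)(AW)$ with $B(x_2)W$, we find, for a fixed $s_0>0$,
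\begin{equation}\label{test}
\|\fm\|_{M_p}\|AW\|_p\|BW\|_{p'}\ge\|\varphi\|_2^2\Big(\Big|\int_0^\infty\widehat A\,\overline{\widehat B}\Big|-C\int_{|s|>s_0}|\widehat A\widehat B|\Big)-C\delta\|\varphi\|_\infty^2\|\widehat A\widehat B\|_\infty.
\end{equation}
For a fixed smooth $\varphi$, stationary phase gives $\|W(\cdot,y)\|_r\lesssim(1+|y|)^{1/r-1/2}$ for $1\le r\le\infty$.

\smallskip\noindent\emph{Case $p>4$.} Take $\widehat B=b_0$ and $\widehat A=a_0(\cdot/\delta')$, with $\delta'$ a large constant multiple of $\delta$. The right-hand side of \eqref{test} is $\gtrsim\delta$, while $\|AW\|_p\lesssim\delta^{3/2-2/p}$ and $\|BW\|_{p'}\lesssim1$.

\smallskip\noindent\emph{Case $p=4$.} Take $A=A_N$ and $B=B_N$. On the support of $a_0(2^i\cdot)$ we have $\widehat B\ge i$, so the right-hand side is $\gtrsim N^2$. On the left, $\|AW\|_4\lesssim N^{1/4}$ and $\|BW\|_{4/3}\lesssim N^{3/4}$.

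\smallskip\noindent\emph{Case $2<p<4$.} Following \cite{Feff,Keich}, consider the lines
\[
x_1=X_e(x_2):=\varepsilon_0\sum_{i=1}^Ne_i2^{-i}(x_2-iL/N),\qquad e\in\{0,1\}^N,
\]
with $\varepsilon_0>0$ small. For $2L\le x_2\le3L$, the coefficient of $e_i$ is at least twice that of $e_{i+1}$, so the points $X_e(x_2)$ are $\varepsilon_02^N$ apart. For $(i-1)L/N\le x_2\le iL/N$, they lie in $2^i$ intervals of length $O(2^{-i}L/N)$. Consequently, for $r\geq0$, the set
\[
S_r=\{x:\ 0\le x_2\le L,\ \ \min_e|x_1-X_e(x_2)|\le2^{r+N}\}
\]
has area $O(2^rL^2/N)$.

Define $\xi_e$ by $-\psi'(\xi_e)=X_e'$, and let $\varphi_e(\xi)=2^N\varphi_0(2^N(\xi-\xi_e))e^{-\mbi\xi X_e(0)}$. The bump $\varphi_0$ is chosen narrow enough for the supports to be disjoint. The corresponding waves satisfy
\[
|W_e(x)|\lesssim(1+2^{-N}|x_1-X_e(x_2)|)^{-5},\qquad|x_2|\le3L.
\]
Take $\varphi=\sum_e\pm\varphi_e$. Let $A(L\,\cdot)$ and $B(L\,\cdot)$ be fixed nonnegative bumps in $[2,3]$ and $[0,1]$. Then $\|\varphi\|_2^2\asymp\|\varphi\|_\infty^2\asymp L$ and
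\[
\Big|\int_0^\infty\widehat A\,\overline{\widehat B}\Big|=\iint\frac{A(y)B(y')}{y-y'}\md y\md y'\asymp L.
\]
So the right-hand side of \eqref{test} is $\gtrsim L^2$.

On the left, Plancherel's theorem gives $\|AW\|_2+\|BW\|_2\lesssim L$, and the separation of the lines gives $\|AW\|_\infty\lesssim1$. Averaging over the signs, we can choose them so that
\[
\|BW\|_1\le\int B\Big(\sum_e|W_e|^2\Big)^{1/2}\lesssim\sum_{r\ge0}|S_r|^{1/2}2^{-4r}L\lesssim L^2N^{-1/2}.
\]
Here we used the Cauchy--Schwarz inequality on $S_0$ and on each $S_r\setminus S_{r-1}$. H\"older's inequality now gives $\|AW\|_p\|BW\|_{p'}\lesssim L^2N^{1/p-1/2}$, and the claim follows.
\end{proof}

\section{Application to rings and sheets of neurons}

We now prove Theorem~\ref{main}. The gain $\G_p(j,n)$ is the norm on $\ell^p(\Z^m)$ of the convolution with symbol $u_j^n\circ\Gamma$. Indeed, the kernel is finitely supported, a finitely supported input fits in a large torus, and a periodic input can be truncated to many periods. This norm also equals $\|u_j^n\circ\Gamma\|_{M_p}$, because the convolution acts separately on each coset $x+\Z^m$. We use the transference theorem \cite{Jodeit,MSW}: periodizing a symbol supported in a ball of radius $1$ multiplies its $M_p$ norm by at most a constant.

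\subsection{Lower bound}

Let $t=c^{-1}(v)\in(\gamma_-,\gamma_*)$ and $j=\lfloor vn\rfloor$. A boundary point of $\{\Gamma<t\}$ is not a local minimum of $\Gamma$, so by (H3) it is not critical. Near this point, after a rigid motion, $\{\Gamma<t\}=\{s>0\}$ with $s$ as in Proposition~\ref{lower}. By Proposition~\ref{front} and the coarea formula, $u_j^n\circ\Gamma$ satisfies the assumptions of Proposition~\ref{lower} with $\delta=n^{-1/2}$. Hence $\G_p(j,n)\gtrsim\Lambda_p(n^{-1/2})$.

\subsection{Upper bound}

Fix a small $\varepsilon>0$ such that $I''=[\gamma_--\varepsilon,\gamma_*+2\varepsilon]\subset I'$ and the Hessian of $\Gamma$ is positive definite on $\{\Gamma\le\gamma_*+3\varepsilon\}$. Let $H$ be smooth with $H'$ supported in $[-1,1]$. We first show that
\begin{equation}\label{steps}
\|H((\Gamma-t)/\delta)\|_{M_p}\lesssim\Lambda_p(\delta)\qquad\text{uniformly in }t\in I'',\quad0<\delta\le\varepsilon.
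\end{equation}
Subtracting a constant, we may assume $H(1)=0$. The symbol is then supported in $\{\Gamma\le\gamma_*+3\varepsilon\}$, where the critical points are finitely many nondegenerate minima. We use a partition of unity. On a patch without critical points, \eqref{strong} applies directly.

Near a minimum $k_0$, put $r^2=\max(t-\Gamma(k_0),2\delta)$ and $k=k_0+r\xi$. This change of variables preserves $M_p$ norms, and the symbol is now supported in a fixed ball. If $r^2=2\delta$, it is uniformly smooth. Otherwise it is a smooth cut-off times $H(r^2\Phi/\delta)$, where $\Phi(\xi)=(\Gamma(k_0+r\xi)-t)/r^2$ is uniformly smooth and $\Phi(0)=-1$. This last factor is constant on a fixed neighborhood of $0$. Outside that neighborhood, the gradient of $\Phi$ and the curvature of its level lines are bounded below. Thus \eqref{strong} gives the bound $\Lambda_p(\delta/r^2)\lesssim\Lambda_p(\delta)$, and \eqref{steps} is proved.

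Now let $\delta=n^{-1/2}$ and $j\ge1$. By Proposition~\ref{front}, a smooth cut-off splits $u_j^n$ on $I$ as $u_{\rm p}+u_{\rm b}$. Here $u_{\rm b}$ is bounded in $C^2(I)$, while $u_{\rm p}$ is supported in $I''$ and satisfies $\|u_{\rm p}'\|_1+\delta\|u_{\rm p}''\|_1\lesssim1$. The Fourier coefficients of $u_{\rm b}\circ\Gamma$ are uniformly summable.

Take an even bump $\varphi$ on $[-1,1]$ with integral $1$. Let $H_0$ and $H_1$ vanish on $(-\infty,-1]$ and satisfy $H_0'=\varphi$ and $H_1''=2\varphi(2\,\cdot)-\varphi$. Then $H_1$ is supported in $[-1,1]$. Telescoping the mollifications of $u_{\rm p}$ at the scales $\delta_i=2^{-i}\delta$, we get
\[
u_{\rm p}(\gamma)=\int u_{\rm p}'(t)H_0\Big(\frac{\gamma-t}\delta\Big)\md t+\sum_{i\ge0}\delta_i\int u_{\rm p}''(t)H_1\Big(\frac{\gamma-t}{\delta_i}\Big)\md t.
\]
Since $\Lambda_p(\delta_i)\lesssim2^{i/2}\Lambda_p(\delta)$, the estimate \eqref{steps} yields
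\[
\G_p(j,n)\lesssim1+\sum_{i\ge0}2^{-i}\Lambda_p(\delta_i)\lesssim\Lambda_p(n^{-1/2}).
\]
This completes the proof of Theorem~\ref{main}.\qed

\section{Discussion}

\subsection{Contributions}

Under (H1)--(H3), the $\ell^2$ gain is bounded, so every gain is bounded at fixed width. Theorem~\ref{main} measures what is lost when the width is free. On a ring, only the $\ell^1$ and $\ell^\infty$ bounds fail. On a sheet, only the $\ell^2$ bound survives, and the exponent of the logarithm jumps from $1/4$ to $1$ at $p=4$. The new harmonic analysis consists of the estimate \eqref{restricted} and the resulting upper bound for $4/3<p<4$.

\subsection{Biological interpretations}

In a wide sheet, there is an input bounded by $1$ that drives a neuron of layer $j$ to an activity of order $j^{1/4}$. On a ring of orientations, the corresponding order is only $\log j$. A retinotopic map is therefore more exposed to saturation than a one-dimensional feature map. These are worst-case and asymptotic statements, and they are more directly relevant to deep artificial networks than to the few areas of the visual cortex.

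\subsection{Limitations and future extensions}

We have treated a linear model with identical layers, exact tuning and a constant input. Hypothesis (H3) excludes pass bands that contain a saddle of $\Gamma$ or a flat level line, where other rates may occur. We have not determined the sharp dependence on a fixed width $d$, and we have not considered layers of dimension three or more.

\subsection{Conclusion}

In the networks studied here, the spread of wave speeds that produces coarse-to-fine processing also makes each deep layer a nearly ideal filter. By Proposition~\ref{lower}, any bounded linear filter with so sharp a cut-off amplifies some input by at least the order $\Lambda_p$. Theorem~\ref{main} shows that the predictive coding dynamics exceed this unavoidable amount by at most a constant factor.

\end{document}
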